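# IS THE ENTROPY WALL WHERE REPAIR ENDS? A DIMENSION-FREE CHARACTERIZATION, UP TO SCALE, OF SPECTRAL ENTROPY REPAIR CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral entropy regularization can restore diversity that a generative model has lost. Its existing justification is a projection inequality: the KL-anchored target is no farther from the data than the base model, provided its von Neumann entropy stays below that of the data, a level called the *Entropy Wall*. We determine how far this guarantee can be strengthened for exact targets, unsmoothed entropy, and features of arbitrary finite dimension. Up to a common scale factor and arbitrarily small error, we characterize how the KL error and the integrated entropy deficit can jointly evolve along the regularization path. The conditions are two envelope bounds and an explicit test on pairs of guidance strengths.

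The characterization gives sharp dimension-free constants. Stopping at the wall is within a factor $1+\lambda$ of stopping at any strength $\lambda$, and no rule that sees the data only through its entropy does better. Repair need not be monotone below the wall. At strengths up to $\lambda$, the error can rise once by any factor below $1+\lambda$, and arbitrarily often by any factor below $1+\lambda^2/(1+\lambda)$. Both thresholds are exact. The extremal examples use rare modes and growing feature dimension.

## 1 INTRODUCTION

A basic requirement when correcting a trained generator is to preserve its agreement with the data. Generators often have lower spectral diversity than real data (Farnia et al., 2026b). The Imaginative Generative AI (IGA) framework (Anonymous, 2027; Farnia et al., 2026a) corrects this deficit by replacing a reference distribution $P$ with

$$Q_\lambda=\operatorname*{argmin}_Q\ \big\{D(Q\|P)-\lambda H(Q)\big\},\tag{1}$$

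where $D$ is KL divergence and $H$ is the von Neumann entropy of a feature covariance.

The framework distinguishes repair from extrapolation through the Entropy Wall $\rho_\star=H(P_{\rm data})$. Whenever $H(Q_\lambda)\le\rho_\star$, Equation (14) of Anonymous (2027) gives

$$D(P_{\rm data}\|Q_\lambda)\le D(P_{\rm data}\|P)-D(Q_\lambda\|P).\tag{2}$$

Their mixture experiment suggests more: the error decreases toward the wall and increases after it. However, (2) compares each target only with the base model. It does not say whether the error decreases monotonically, whether the wall is a good stopping point, or where repair ends.

We address these questions together by asking which *repair curves* $\lambda\mapsto D(P_{\rm data}\|Q_\lambda)$ can occur. All results concern the exact targets (1), assume $D(P_{\rm data}\|P)<\infty$, and place no bound on the finite feature dimension. Appendix A discusses related work. Our contributions are the following.

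- We give necessary and sufficient conditions for a repair curve and an integrated entropy deficit to occur together, up to scale and approximation (Theorem 1).
- We show that the repair guarantee extends until the *average* entropy along the path reaches $\rho_\star$, and that stopping at the wall is $(1+\lambda)$-competitive with every strength $\lambda$. Both statements are sharp (Proposition 1 and Theorem 2).
- We determine by what factor the error can rise below the wall, once or arbitrarily often (Theorem 3).
- We find a threshold at $\lambda=1$. For a fixed limiting envelope that is positive at $\lambda$, the largest instantaneous change in error is a factor $\max\{1,\lambda\}$ (Theorem 4).

## 2 PRELIMINARIES

**Representation and Spectral Entropy.** For a measurable map $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|_2=1$, let

$$\Sigma_Q=\mathbb E_Q[\phi\phi^\top],\qquad H(Q)=-\operatorname{Tr}(\Sigma_Q\log\Sigma_Q).$$

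For density matrices, write $D_{\rm mat}(S\|S')=\operatorname{Tr}[S(\log S-\log S')]$.

**Instances and the Regularization Path.** An *instance* is a triple $(\phi,P,P_{\rm data})$ with $D(P_{\rm data}\|P)<\infty$. Restricting to the range of $\Sigma_P$, we assume $\Sigma_P\succ0$. The minimizer in (1) exists and is unique for every $\lambda\ge0$ (Anonymous, 2027, Proposition 4). We write $\Sigma_\lambda=\Sigma_{Q_\lambda}$. A *wall strength* is any $\lambda_\star$ with $H(Q_{\lambda_\star})=\rho_\star$.

**Repair Curve and Envelope.** The repair curve $g$ and its *envelope* $A$ are

$$g(\lambda)=D(P_{\rm data}\|Q_\lambda),\qquad A(\lambda)=g(0)-\int_0^\lambda\big(\rho_\star-H(Q_s)\big)\,ds.\tag{3}$$

Thus $A$ is the initial error minus the signed area between the wall and the entropy curve.

## 3 THE REPAIR ENVELOPE AND THE ENTROPY WALL

The starting point is the decomposition

$$A(\lambda)=g(\lambda)+\lambda m(\lambda),\qquad m(\lambda)=D_{\rm mat}(\Sigma_{P_{\rm data}}\|\Sigma_\lambda).\tag{4}$$

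This is the unsmoothed form of the optimality identity (40) of Anonymous (2027). Combining it with data processing gives the following bounds, proved in Appendix B.

**Proposition 1.** *For every instance, $A$ is convex and continuously differentiable, and every wall strength minimizes it. Moreover,*

$$\frac{A(\lambda)}{1+\lambda}\le g(\lambda)\le A(\lambda).\tag{5}$$

*If $\mu,\lambda\ge0$ satisfy $(\lambda-\mu)(\rho_\star-H(Q_\lambda))\ge0$, then*

$$g(\lambda)\le(1+\mu)\,g(\mu)-D(Q_\lambda\|Q_\mu).\tag{6}$$

Inequality (2) is the case $\mu=0$ of (6). At a wall strength, (6) holds for all $\mu$ and gives

$$g(\lambda_\star)\le\inf_{\mu\ge0}\,(1+\mu)\,g(\mu).\tag{7}$$

The upper bound in (5) gives an *equal-area rule*:

$$\frac1\lambda\int_0^\lambda H(Q_s)\,ds\le\rho_\star\quad\Longrightarrow\quad g(\lambda)\le g(0).\tag{8}$$

If $H(P)<\rho_\star$ and a wall strength exists, this range extends strictly past it.

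When distinct samples have orthogonal features, $m=g$. Then $g=A/(1+\lambda)$, and repair is monotone up to the wall. Overlapping features allow many other curves, which we characterize next.

## 4 A CHARACTERIZATION OF REPAIR CURVES

### 4.1 The Two-Point Test

Fix $T>0$ and a continuous convex function $A:[0,T]\to[0,\infty)$. The interval may extend past the wall.

**Definition 1.** For $g:(0,T)\to\mathbb R$, the pair $(A,g)$ is *attainable* if, for every $\epsilon>0$ and finite $S\subset(0,T)$, there are $L>0$ and an instance with envelope $\widetilde A$ and repair curve $\widetilde g$ such that

$$|\widetilde A/L-A|\le\epsilon\ \text{ on }[0,T],\qquad|\widetilde g/L-g|\le\epsilon\ \text{ on }S.$$

The common factor $L$ does not affect homogeneous inequalities such as (2).

Let $\mathcal A$ be the set of nonnegative functions on $[0,T]$ that differ from $A$ by an affine function. For distinct $s,t\in(0,T)$ and $x\ge0$, define

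$$F_{s,t}(x)=\inf_r\big\{\theta_rx+A(t)-\theta_rA(s)+(\theta_r-1)A(r)\big\},\qquad\theta_r=\frac{t-r}{s-r}.\tag{9}$$

The infimum is over $r\in[0,T]$ such that $s$ lies strictly between $r$ and $t$. By Lemma 2, $F_{s,t}(x)$ is the largest value at $t$ of a function in $\mathcal A$ whose value at $s$ is $x$.

Put $\tau_n=t$ for even $n$ and $\tau_n=s$ for odd $n$. A pair $(x_0,x_1)$ *passes the test at $(t,s)$* if every term of the following sequence is nonnegative:

$$x_{n+1}=\frac{F_{\tau_n,\tau_{n+1}}\big((1+\tau_n)x_n\big)-x_{n-1}}{\tau_{n+1}},\qquad n\ge1.\tag{10}$$

**Theorem 1.** *Set $m(\lambda)=(A(\lambda)-g(\lambda))/\lambda$. The pair $(A,g)$ is attainable if and only if both of the following hold:*

1. *$A(\lambda)/(1+\lambda)\le g(\lambda)\le A(\lambda)$ for every $\lambda\in(0,T)$.*
2. *$(m(t),m(s))$ passes the test at $(t,s)$ for all distinct $s,t\in(0,T)$.*

Consequently, every continuous homogeneous inequality between $A$ and finitely many values of $g$ that holds for all instances follows from these two conditions. Given the envelope, three or more strengths impose no further constraint.

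Appendix C proves necessity. The idea is that a comparison between $D(R\|Q_s)$ and $D(R\|Q_t)$ valid for every $R$ transfers to the covariance matrices. Identity (4) then converts it into a comparison in the opposite direction. Repeating this exchange produces (10).

For affine envelopes, the test has a closed form. Define

$$\gamma_{s,t}=\max\Big\{\frac ts,\ \frac{T-t}{T-s}\Big\},\qquad\text{so that}\quad\gamma_{s,t}>1,\quad s\gamma_{s,t}\ge t.\tag{11}$$

**Corollary 1.** *If $A$ is affine, condition 2 is equivalent to $m(t)\le K_{s,t}\,m(s)$ for all $s\ne t$. Here $K_{s,t}=\frac{z}{z+t}(1+s)\gamma_{s,t}$, and $z$ is the unique root greater than one of*

$$(z+s)(z+t)=z(1+s)(1+t)\gamma_{s,t}\gamma_{t,s}.$$

### 4.2 Realization by Cascades of Rare Modes

For functions $a,w$ of $\lambda$, write

$$a\triangleleft w=\max\Big\{\frac a{1+\lambda},\ a-\lambda w\Big\}.\tag{12}$$

This is the unique solution $u$ of $u+\lambda\min\{u,w\}=a$. We define *cascades* recursively. For $a\in\mathcal A$, the function $a/(1+\lambda)$ is a cascade, and so is $a\triangleleft w$ for every cascade $w$.

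**Proposition 2.** *Let $w=\max_i\min_jw_{ij}$ for finitely many cascades $w_{ij}$. For every $\epsilon>0$, there are $L>0$ and an instance on a finite sample space such that $\widetilde A/L$ and $\widetilde g/L$ are within $\epsilon$ of $A$ and $A\triangleleft w$, respectively, on all of $[0,T]$.*

To interpret (12), consider a mode of probability $e^{-Lu}$ whose main direction is also occupied by a mode of probability $e^{-Lw}$. The spectral reward in that direction is about $L\min\{u,w\}$. Promoting the second mode can therefore suppress the first.

Modes that share one direction produce a minimum. A maximum comes from directions that together span the main feature of the data, although every proper subset spans a subspace almost orthogonal to it. Appendix D gives the construction and deduces sufficiency in Theorem 1.

## 5 SHARP LIMITS ON DIVERSITY REPAIR

The results in this section are proved in Appendix E.

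### 5.1 Stopping at the Wall

**Theorem 2.** *(a) For every continuous convex $A\ge0$, both $(A,A)$ and $(A,A/(1+\lambda))$ are attainable.*

*(b) For all $0<\mu<\Lambda$, there is a sequence of instances with $\lambda_\star\to\Lambda$ and $g(\lambda_\star)/g(\mu)\to1+\mu$.*

*(c) Suppose a rule maps $(\phi,P,\rho_\star)$ to a distribution $\widehat Q$. Assume that, for some finite-valued function $C$, it satisfies $D(P_{\rm data}\|\widehat Q)\le C(\mu)g(\mu)$ for all $\mu>0$ and all instances having a wall strength. Then $C(\mu)\ge1+\mu$.*

By (a), no condition on the shape of the envelope that is stable under small perturbations can extend the equal-area rule. By (c), the factor in (7) is optimal even among rules that may leave the IGA path.

### 5.2 Relapses Below the Wall

Let $c_k(\Lambda)$ be the supremum of $\min_ig(t_i)/\max_ig(s_i)$ over all instances and strengths

$$0\le s_1<t_1<\dots<s_k<t_k\le\Lambda,\qquad H(Q_{t_k})\le\rho_\star,$$

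for which the denominator is positive. It measures the widest multiplicative band that the error can cross upward $k$ times below the wall.

**Theorem 3.** *For every $\Lambda>0$, we have $c_1(\Lambda)=1+\Lambda$. For $k\ge3$,*

$$1+\frac{\Lambda^2}{1+\Lambda}\ \le\ c_k(\Lambda)\ \le\ 1+\frac{\Lambda^2}{1+\Lambda}+\frac{2(1+\Lambda)(3+\Lambda)}{k-2}.$$

### 5.3 A Threshold at Strength One

**Theorem 4.** *Fix $A$ and $\lambda\in(0,T)$ with $A(\lambda)>0$. Let $J(s,t)$ be the supremum of $g(t)/g(s)$ over all $g$ for which $(A,g)$ is attainable. Then*

$$\lim_{s,t\to\lambda,\ s\ne t}J(s,t)=\max\{1,\lambda\}.$$

Hence these curves are equicontinuous at $\lambda$ exactly when $\lambda\le1$. Above that strength, even a smooth limiting entropy curve permits abrupt changes in the error.

## 6 CONCLUSION AND DISCUSSION

We characterized the dimension-free, homogeneous relations between the integrated entropy deficit and the KL error on the IGA path. The Entropy Wall minimizes the sharp upper envelope of the error, which makes it an optimal stopping rule in the sense of Theorem 2. The error itself may oscillate before the wall, and the repair guarantee continues after it.

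Our extremal instances place the data on a rare mode and use very large feature dimensions. Nonmonotonicity already occurs in dimension two (Appendix E.4), but we do not determine the optimal constants at fixed dimension or for a prescribed kernel. The results also do not cover FID or the error of approximate diffusion guidance.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. It reports no experiments.

## A RELATED WORK

**Entropy projection and repair.** Inequality (2) applies the Pythagorean theorem of Csiszár (1975), whose game-theoretic interpretation is due to Topsøe (1979). Farnia et al. (2026b) prove spectral projection principles for Hilbertian and Bregman discrepancies, and Wu & Farnia (2026) treat conditional entropy. These results compare a projection with its reference. The closest work is Anonymous (2027), whose Lemma 5 already implies the upper bound in (5). Proposition 1 is a short consequence of their optimality theory. Our main additions are the two-point test, its converse, and the sharp constants. For Shannon entropy, Braverman et al. (2020) relate entropy calibration to improvement in log loss.

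**Prescribed error curves.** Greenbaum et al. (1996) construct prescribed GMRES convergence curves, and Chen et al. (2021) construct generalization curves with prescribed ascents and descents. Allamigeon et al. (2018) use exponentially separated scales to analyze central paths, and our construction uses a similar limit.

**Proof tools.** Lemma 3 combines known facts about quantum Rényi divergences; see Mosonyi & Ogawa (2017). Our maximum gate is a simple span program (Karchmer & Wigderson, 1993). Passing from pairs to finite sets by maxima and minima is the lattice argument in the Stone–Weierstrass theorem.

## B THE UNSMOOTHED REGULARIZATION PATH

For every $R$ with $D(R\|P)<\infty$, define

$$g_R(\lambda)=D(R\|Q_\lambda),\qquad m_R(\lambda)=D_{\rm mat}(\Sigma_R\|\Sigma_\lambda),\qquad A_R=g_R+\lambda m_R.$$

Data processing for matrix relative entropy gives $0\le m_R\le g_R$ (Bach, 2023).

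**Lemma 1.** *The function $H(Q_\lambda)$ is continuous and nondecreasing, and $\Sigma_\lambda\succ0$. With $\Psi(\lambda)=\int_0^\lambda H(Q_s)\,ds$,*

$$\log\frac{dQ_\lambda}{dP}=-\lambda\,\phi^\top(\log\Sigma_\lambda)\phi-\Psi(\lambda),\tag{13}$$

$$A_R(\lambda)=D(R\|P)-\lambda H(R)+\Psi(\lambda).\tag{14}$$

*Proof.* Lemma 5 of Anonymous (2027) states that the objective gap of $R$ in (1) is at least $D(R\|Q_\lambda)$. Taking $R=P$ gives $P\ll Q_\lambda$, so $\Sigma_\lambda\succ0$.

Matrix entropy is therefore differentiable at $\Sigma_\lambda$, with bounded first variation $V=-\phi^\top(\log\Sigma_\lambda)\phi$. Compare $Q_\lambda$ with $(1-h)Q_\lambda+hR$, use convexity of KL, and let $h\downarrow0$. This shows that $Q_\lambda$ minimizes $D(R\|P)-\lambda\mathbb E_RV$. The Gibbs variational principle gives (13) with some normalizer $\Psi(\lambda)$, and substitution gives (14).

Since $A_R(\lambda)\ge0$, with equality at $R=Q_\lambda$, we have $\Psi(\lambda)=\max_R\{\lambda H(R)-D(R\|P)\}$. Thus $\Psi$ is convex, vanishes at zero, and has subgradient $H(Q_\lambda)$. This proves the integral formula and monotonicity. Finally,

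$$D(Q_t\|Q_s)\le A_{Q_t}(s)+A_{Q_s}(t)=(t-s)\big(H(Q_t)-H(Q_s)\big)\le|t-s|\log d.$$

Pinsker's inequality and continuity of matrix entropy give continuity. □

The same substitution shows that any distribution with positive-definite covariance satisfying the self-consistency equation (13), with any normalizer, equals $Q_\lambda$.

*Proof of Proposition 1.* Equation (14) with $R=P_{\rm data}$ is (4), and $0\le m\le g$ gives (5). The properties of $A$ follow from $A'(\lambda)=H(Q_\lambda)-\rho_\star$. Applying (14) also to $R=Q_\lambda$ gives

$$A(\mu)-A(\lambda)=A_{Q_\lambda}(\mu)+(\lambda-\mu)\big(\rho_\star-H(Q_\lambda)\big)\ge D(Q_\lambda\|Q_\mu).$$

Combining this with (5) proves (6). □

## C NECESSITY OF THE TWO-POINT TEST

### C.1 Two Comparison Lemmas

**Lemma 2.** *The function $F_{s,t}$ is nonnegative, continuous, and concave, and $F_{s,t}(x)-\gamma_{s,t}x$ is nondecreasing. Moreover,*

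$$F_{s,t}(x)=\max\{a(t):a\in\mathcal A,\ a(s)=x\}.$$

*Proof.* Each affine function in (9) has slope at least $\gamma_{s,t}$, and convexity of $A$ makes its intercept nonnegative. Their infimum inherits both bounds. It is concave, nondecreasing, and upper semicontinuous, hence continuous.

Suppose $t>s$; the other case is symmetric. Write $a(r)=A(r)-A(s)+x+\beta(r-s)$. Nonnegativity for $r<s$ is equivalent to

$$\beta\le\beta^*:=\inf_{r<s}\frac{A(r)-A(s)+x}{s-r}.$$

If $\sigma$ is a subgradient of $A$ at $s$, then $\beta^*\ge-\sigma$. Hence $\beta=\beta^*$ also gives $a\ge0$ on $[s,T]$. Its value at $t$ is (9). □

**Lemma 3.** *Let $Q,Q'$ have positive-definite covariances and bounded log-density ratio, and let $c>1$. Suppose $D(R\|Q')\le cD(R\|Q)+b$ whenever $D(R\|Q)<\infty$. Then every density matrix $S$ satisfies*

$$D_{\rm mat}(S\|\Sigma_{Q'})\le cD_{\rm mat}(S\|\Sigma_Q)+b.$$

*Proof.* Put $\alpha=c/(c-1)$ and $f=dQ/dQ'$. Choosing $dR\propto f^\alpha dQ'$ gives $b\ge(c-1)\log\mathbb E_{Q'}f^\alpha$. The matrix Gibbs principle gives

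$$D_{\rm mat}(S\|\Sigma_{Q'})-cD_{\rm mat}(S\|\Sigma_Q)\le(c-1)\log\operatorname{Tr}e^{\alpha\log\Sigma_Q+(1-\alpha)\log\Sigma_{Q'}}.$$

It therefore suffices to show

$$\operatorname{Tr}e^{\alpha\log\Sigma_Q+(1-\alpha)\log\Sigma_{Q'}}\le\operatorname{Tr}\Big[\Big(\Sigma_{Q'}^{\frac{1-\alpha}{2\alpha}}\Sigma_Q\Sigma_{Q'}^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha\Big]\le\mathbb E_{Q'}f^\alpha.$$

The first inequality is $\operatorname{Tr}e^{\alpha(X+Y)}\le\operatorname{Tr}[(e^{Y/2}e^Xe^{Y/2})^\alpha]$ for symmetric $X,Y$, the Lie–Trotter limit of the inequality of Araki (1990).

The second is data processing for the sandwiched Rényi divergence: for $\alpha>1$, the middle trace functional cannot increase under a quantum channel (Frank & Lieb, 2013; Beigi, 2013). If $f$ takes finitely many values, apply this to the channel that sends each level set $B$ to $\mathbb E_{Q'}[\phi\phi^\top\mid B]$. The general case follows by approximating $f$ uniformly with conditional expectations on finite partitions. □

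### C.2 Proof of Necessity in Theorem 1

Condition 1 follows from (5). For condition 2, fix $s\ne t$ and take an instance from Definition 1 with accuracy $\epsilon$ on $\{s,t\}$. Divide its envelope and all its divergences by $L$. This preserves the statement of Lemma 3.

By (14), the function $A_R-\widetilde A+A+\epsilon$ belongs to $\mathcal A$ and lies between $A_R$ and $A_R+2\epsilon$. Writing $F^\epsilon_{s,t}(x)=F_{s,t}(x+2\epsilon)$, Lemma 2 gives

$$A_R(t)\le F^\epsilon_{s,t}(A_R(s))\qquad\text{for every }R.\tag{15}$$

For $c>1$, let $b_{s,t}(c)=\sup_R\{g_R(t)-cg_R(s)\}$. This is nonnegative, and it is finite by (13). For $x\ge0$, define

$$\varphi_{s,t}(x)=\inf_{c>1}\{cx+b_{s,t}(c)\},\qquad\psi_{s,t}(x)=\sup_{c>1}\frac{(x-b_{t,s}(c))_+}{c}.$$

The function $\psi_{s,t}$ is convex and $1$-Lipschitz, and

$$y\ge\psi_{s,t}(x)\quad\Longleftrightarrow\quad y\ge0\ \text{ and }\ x\le\varphi_{t,s}(y).\tag{16}$$

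Applying Lemma 3 in both directions gives

$$\psi_{s,t}(m_R(s))\le m_R(t)\le\varphi_{s,t}(m_R(s)).\tag{17}$$

By (15) and (17),

$$g_R(t)\le F^\epsilon_{s,t}\big(g_R(s)+s\,m_R(s)\big)-t\,\psi_{s,t}(m_R(s)).$$

The right side is nondecreasing in $m_R(s)$ because $s\gamma_{s,t}\ge t$. Since $m_R(s)\le g_R(s)$, we obtain $g_R(t)\le G(g_R(s))$, where

$$G(x)=F^\epsilon_{s,t}((1+s)x)-t\,\psi_{s,t}(x).$$

This function is continuous and concave, with slopes at least $(1+s)\gamma_{s,t}-t>1$. Each supporting line $cx+b$ at a positive point therefore has $c>1$ and $b\ge b_{s,t}(c)$. It follows that $\varphi_{s,t}\le G$ on $(0,\infty)$. Monotonicity of $\varphi_{s,t}$ and continuity of $G$ extend this to zero.

Now run (10) with $F^\epsilon$, starting from the instance's values $x_0=m_{P_{\rm data}}(t)$ and $x_1=m_{P_{\rm data}}(s)$. By (17), $x_0\le\varphi_{s,t}(x_1)\le G(x_1)$, which says that $x_2\ge\psi_{s,t}(x_1)$. By (16), $x_2\ge0$ and $x_1\le\varphi_{t,s}(x_2)$.

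This is the starting relation with $s$ and $t$ exchanged, so induction gives $x_n\ge0$ for all $n$. As $\epsilon\to0$, continuity of $F$ makes each term converge to the corresponding term of the test for $(m(t),m(s))$. □

## D CONSTRUCTION OF REPAIR CURVES

### D.1 From the Test to a Cascade

**Lemma 4.** *If $(x_0,x_1)$ passes the test at $(t,s)$, then for every $\epsilon>0$ there is a cascade $w$ with $w(t)\ge x_0-\epsilon$ and $w(s)\le x_1$.*

*Proof.* Run (10) from $(y_0,y_1)=(x_0-\epsilon,x_1)$, and put $\Delta_n=y_n-x_n$. Whenever $\Delta_n\ge0$, the next term is defined, and Lemma 2 with (11) gives

$$\tau_{n+1}(\Delta_{n+1}-\Delta_n)\ge(\Delta_n-\Delta_{n-1})+(\gamma_{\tau_n,\tau_{n+1}}-1)\Delta_n.\tag{18}$$

Since $\Delta_0=-\epsilon$ and $\Delta_1=0$, induction shows that $\Delta_n$ is increasing and grows at least geometrically from $n=2$. Thus $y_n\ge0$ for $n\ge1$, and $y_n\to\infty$. Choose $N\ge1$ with $y_{N+1}\ge y_{N-1}$.

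For $1\le n\le N$, Lemma 2 supplies $a_n\in\mathcal A$ with

$$a_n(\tau_n)=(1+\tau_n)y_n,\qquad a_n(\tau_{n+1})=\tau_{n+1}y_{n+1}+y_{n-1}.$$

Set $w_N=a_N/(1+\lambda)$ and $w_n=a_n\triangleleft w_{n+1}$. We claim that

$$w_n(\tau_n)=y_n,\qquad w_n(\tau_{n+1})\ge y_{n-1}.$$

For $n=N$, this follows from the choice of $N$. If it holds for $n+1$, then $w_{n+1}(\tau_n)\ge y_n$ and $w_{n+1}(\tau_{n+1})=y_{n+1}$. Substitution into (12) proves it for $n$. Take $w=w_1$. □

### D.2 Proof of Proposition 2

Replace $A$ by a fine piecewise-linear interpolant, keeping $a-A$ fixed for every $a$ used in the cascades. The interpolant lies above $A$, so these functions stay nonnegative. All cascades change by arbitrarily little. We may therefore assume that $A$ is a maximum of finitely many affine functions.

**Modes.** The sample space is a disjoint union of modes. Each mode $k$ has an affine function $\ell_k$ with $a_k=A-\ell_k\ge0$. There are three types:

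- The *data mode* has index $0$ and $\ell_0=0$.
- There is one *background mode* for each affine piece of $A$, with $\ell_k$ equal to that piece. These ensure $\min_ka_k(\lambda)=0$ for every $\lambda$.
- Each cascade has one mode for each function in its recursive definition. The outermost is its *head*, and each subsequent mode is the *child* of the preceding one.

**Features.** Fix a small $\eta>0$. Let $n$ be the number of indices $i$, duplicating a row if necessary so that $n\ge2$. Take an $n$-dimensional space $E$ and a unit vector $v_0\in E$. Let $y_1,\dots,y_n$ be the unit vertices of a centered regular simplex in $E\cap v_0^\perp$, and put

$$z_i=\sqrt{1-\zeta^2}\,y_i+\zeta v_0.$$

These vectors span $E$. As $\zeta\downarrow0$, the span of any $n-1$ of them converges to $E\cap v_0^\perp$. Fix $\zeta>0$ so that the projector $\Pi$ onto each such span satisfies $\|\Pi v_0\|^2\le\eta$.

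Give each mode $k\ne0$ a new orthogonal coordinate $v_k$. Also assign a unit vector $o_k$ to every mode. For the head of $w_{ij}$, let $o_k=z_i$. For the child of mode $p$, let $o_k=v_p$. For data and background modes, let $o_k$ be another new coordinate.

Choose $B$ with $B+\ell_k'>0$ for all $k$. Give mode $k$ a private block of $N_k=\lceil e^{L(B+\ell_k')/\eta}\rceil$ further coordinates. Its points have the unit features

$$\pm\sqrt{1-2\eta}\,v_k\pm\sqrt\eta\,o_k\pm\sqrt\eta\,e,$$

over all signs and all basis vectors $e$ of that block.

Let $P$ be uniform within each mode, with mode probabilities proportional to $e^{L\ell_k(0)}$. Let $P_{\rm data}$ be uniform on mode $0$.

**The fixed-point equation.** Negating $E$, negating any other coordinate, and permuting coordinates within a private block all preserve (1). These symmetries act transitively on each mode. By uniqueness, $Q_\lambda$ is uniform within modes. Writing $q_k$ for its mode probabilities and $I_k$ for the private-block projectors,

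$$\Sigma_\lambda=\sum_kq_k\Big[(1-2\eta)v_kv_k^\top+\eta\,o_ko_k^\top+\frac\eta{N_k}I_k\Big].$$

Below, $o(1)$ refers to $L\to\infty$ with $\eta$ fixed. Constants in $O(\eta)$ depend only on $T$, the functions $a_k$, and the cascade lengths. Both estimates are uniform on $[0,T]$.

Put $u_k=-L^{-1}\log q_k$ and $\omega(v)=-L^{-1}v^\top(\log\Sigma_\lambda)v\ge0$. If $v$ is a unit vector and $\Sigma_\lambda\succeq qvv^\top$, Jensen's inequality gives

$$L\omega(v)\le\log(v^\top\Sigma_\lambda^{-1}v)\le-\log q.\tag{19}$$

In particular, $\omega(v_k)$ and $\omega(o_k)$ are at most $u_k+o(1)$.

The three components of each feature lie in different diagonal blocks of $\Sigma_\lambda$. Hence (13) becomes

$$u_k+\lambda\big[(1-2\eta)\omega(v_k)+\eta\,\omega(o_k)+\eta u_k\big]=a_k(\lambda)+\xi+o(1),\tag{20}$$

where $\xi$ does not depend on $k$. The left side lies between $u_k$ and $(1+\lambda)u_k+o(1)$. The number of modes is fixed, so $\min_ku_k=o(1)$. Taking minima over $k$ in (20) gives $\xi=o(1)$. Thus $u_k\le a_k+o(1)$, and

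$$u_k+\lambda\omega(v_k)=a_k+O(\eta)+o(1).\tag{21}$$

**Cascade modes.** Here $v_k$ is an eigenvector with eigenvalue $(1-2\eta)q_k+\eta q_{\rm child}$. Therefore $\omega(v_k)=\min\{u_k,u_{\rm child}\}+o(1)$, with the child omitted for the last mode. The operation (12) is Lipschitz. Induction using (21) shows that the head of $w_{ij}$ has $u_k=w_{ij}+O(\eta)+o(1)$.

**The data mode.** Let $\bar q_i$ be the total probability of the heads with index $i$. Put $q_*=\min_i\bar q_i$ and $U=-L^{-1}\log(q_0+q_*)$. The preceding step gives

$$U=\min\{u_0,w\}+O(\eta)+o(1).$$

On $E$, the covariance is $(1-2\eta)q_0v_0v_0^\top+\eta\sum_i\bar q_iz_iz_i^\top$. Because the $z_i$ span $E$, there is $\kappa>0$, independent of $L$ and $\lambda$, such that

$$\kappa(q_0+q_*)v_0v_0^\top\ \preceq\ \Sigma_\lambda|_E\ \preceq\ \Pi+(q_0+q_*)I_E.$$

Here $\Pi$ projects onto the span of all the $z_i$ except one whose index attains $q_*$. Apply (19) to the first inequality and operator monotonicity of the logarithm to the second. Since $\|\Pi v_0\|^2\le\eta$,

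$$(1-\eta)U-o(1)\le\omega(v_0)\le U+o(1).$$

Equation (21) now gives $\widetilde g/L=u_0=A\triangleleft w+O(\eta)+o(1)$.

Finally, $H(P_{\rm data})=\eta\log N_0+O(1)$. By (4), $\widetilde A/L$ differs by $o(1)$ from the left side of (20) for $k=0$. Hence $\widetilde A/L=A+o(1)$. Choose $\eta$ small and then $L$ large. □

### D.3 Proofs of Sufficiency and Corollary 1

*Proof of sufficiency in Theorem 1.* Fix distinct $t_1,\dots,t_n\in(0,T)$ and $\epsilon>0$. For $i\ne j$, Lemma 4 gives a cascade with

$$w_{ij}(t_i)\ge m(t_i)-\epsilon,\qquad w_{ij}(t_j)\le m(t_j).$$

For $i=j$, use $a/(1+\lambda)$, where $a\in\mathcal A$ and $a(t_i)=(1+t_i)m(t_i)$. Then $w=\max_i\min_jw_{ij}$ satisfies

$$m(t_k)-\epsilon\le\min_jw_{kj}(t_k)\le w(t_k)\le\max_iw_{ik}(t_k)\le m(t_k).$$

Condition 1 gives $g=A\triangleleft m$. Hence $A\triangleleft w$ is within $T\epsilon$ of $g$ at every $t_k$, and Proposition 2 completes the proof. □

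*Proof of Corollary 1.* For affine $A$, we have $F_{s,t}(x)=\gamma_{s,t}x$, so (10) is linear. The definition of $z$ gives

$$K_{s,t}K_{t,s}=z,\qquad K_{s,t}+t/K_{t,s}=(1+s)\gamma_{s,t}.$$

The solution $p_n$ starting from $(K_{s,t},1)$ is therefore positive and satisfies $p_{n+2}=p_n/z$. By (18), the solution $\Delta_n$ starting from $(-1,0)$ is nonnegative for $n\ge1$ and tends to infinity. The general solution is $x_1p_n+(K_{s,t}x_1-x_0)\Delta_n$. For $x_0,x_1\ge0$, it stays nonnegative exactly when $x_0\le K_{s,t}x_1$. □

## E PROOFS OF THE SHARP CONSTANTS

### E.1 Proof of Theorem 2

(a) Proposition 2 with $w=A/(1+\lambda)$ realizes $g=A/(1+\lambda)$. Given finitely many points $t_j$, choose $a_j\in\mathcal A$ vanishing at $t_j$. Then $w=\min_ja_j/(1+\lambda)$ realizes $g=A$ at those points.

(b) Take $T=\Lambda+1$ and

$$A(\lambda)=1+\epsilon(\Lambda-\lambda)+M(\lambda-\Lambda)_+,\qquad w(\lambda)=\frac{M(\Lambda-\lambda)_+}{1+\lambda},$$

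where $M>\epsilon$ and $M(\Lambda-\mu)\ge A(\mu)$. The function $w$ is a cascade. The curve $A\triangleleft w$ equals $A(\mu)/(1+\mu)$ at $\mu$ and equals $1$ at $\Lambda$.

The unique minimizer of $A$ is $\Lambda$. The instances in Proposition 2 therefore have wall strengths converging to $\Lambda$. Uniform convergence gives $g(\lambda_\star)/g(\mu)\to(1+\mu)/A(\mu)$. Let $\epsilon\to0$.

(c) In each instance from (b), replacing the data by $Q_{\lambda_\star}$ leaves the input to the rule unchanged. For the new data, the assumed bound at $\mu=\lambda_\star$ forces $\widehat Q=Q_{\lambda_\star}$. The conclusion follows from (b). □

### E.2 Proof of Theorem 3

**Lower bounds.** Take $T=\Lambda$ and $A(\lambda)=1+\Lambda-\lambda$. Then $\mathcal A$ consists of all nonnegative affine functions. Since $A$ is strictly decreasing, convexity places any fixed strengths in $(0,\Lambda)$ below the wall in every sufficiently accurate realization.

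Set $\lambda_p=\Lambda-M^{-p}$ and $\sigma_j(\lambda)=M^{j-1/2}(\Lambda-\lambda)$. As $M\to\infty$, the value $\sigma_j(\lambda_p)$ tends to infinity for $p<j$ and to zero for $p\ge j$.

For $w=\sigma_2/(1+\lambda)$, the curve $A\triangleleft w$ tends to $1/(1+\Lambda)$ at $\lambda_1$ and to $1$ at $\lambda_2$. Hence $c_1\ge1+\Lambda$.

For repeated relapses, take

$$w=\min_{1\le i\le k}w_i,\qquad w_i=\Big(\frac1{1+\Lambda}+\sigma_{2i}\Big)\triangleleft\frac{\sigma_{2i+1}}{1+\lambda}.$$

The limit of $w_i(\lambda_p)$ is $\infty$ for $p<2i$, is $(1+\Lambda)^{-2}$ for $p=2i$, and is $(1+\Lambda)^{-1}$ for $p>2i$. For $1\le p\le2k$, the value of $A\triangleleft w$ at $\lambda_p$ therefore tends to $1/(1+\Lambda)$ for odd $p$ and to $1-\Lambda/(1+\Lambda)^2$ for even $p$. The ratio is $1+\Lambda^2/(1+\Lambda)$.

**Upper bounds.** Inequality (6) gives $c_1\le1+\Lambda$. For $k\ge3$, scale so that $\max_ig(s_i)=1$. On $[s_1,t_k]$, the envelope is nonincreasing and lies in $[0,1+\Lambda]$.

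For each $2\le i\le k-1$, put $t=t_i$. If $t$ lies in the left half of $[s_1,t_k]$, take $(s,r)=(s_i,t_k)$. Otherwise, take $(s,r)=(s_{i+1},s_1)$. Then $\theta=(s-r)/(t-r)$ satisfies

$$0<\theta-1\le\frac{2|s-t|}{t_k-s_1}.$$

The intervals joining $s$ and $t$ have disjoint interiors as $i$ varies. Hence some $i$ satisfies

$$\delta:=(\theta-1)+|A(s)-A(t)|\le\frac{3+\Lambda}{k-2}.$$

Apply Theorem 1 to the instance itself, with any $T>\Lambda$. The first step of the test at $(s,t)$, followed by $(1+t)m(t)\le A(t)$, gives

$$\begin{aligned}m(s)&\le\theta(1+t)m(t)+A(s)-\theta A(t)+(\theta-1)A(r)\\&\le(1+t)m(t)+(1+\Lambda)\delta.\end{aligned}$$

Also, $|s-t|\le\Lambda\delta$ and $m(s)\le g(s)\le1$. Using (4),

$$g(t)\le g(s)+s\,m(s)-t\,m(t)+\delta\le1+\frac{t^2}{1+t}+2(1+\Lambda)\delta.$$

Since $t\le\Lambda$, the claimed bound follows. □

### E.3 Proof of Theorem 4

**Upper bound.** Take $s,t\to\lambda$ and any corresponding sequence of attainable curves. Pass to a subsequence on which $m(s)\to x_0$ and $m(t)\to x_1$.

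Lemma 2 gives $F_{s,t}(x)\ge x$. Choosing $r\in\{0,T\}$ in (9) then shows that $F_{s,t}$ and $F_{t,s}$ converge to the identity uniformly on bounded sets. The test at $(s,t)$ thus converges termwise to a nonnegative sequence satisfying

$$\lambda x_{n+1}=(1+\lambda)x_n-x_{n-1}.$$

Its solution is $x_{n+1}=x_1-(x_0-x_1)\sum_{j=1}^n\lambda^{-j}$. Nonnegativity forces $x_0\le\kappa x_1$, where $\kappa=\max\{1,\lambda\}$. Therefore

$$g(t)-g(s)\longrightarrow\lambda(x_0-x_1)\le(\kappa-1)x_0\le(\kappa-1)\lim g(s).$$

Since $\lim g(s)\ge A(\lambda)/(1+\lambda)>0$, we obtain $\limsup J\le\kappa$.

**Lower bound.** The curve $g=A$ gives $\liminf J\ge1$. Suppose $\lambda>1$, and let $\nu=\min\{s,t\}>1$. For $y\ge0$, start the test at $(s,t)$ from $(\nu y,y)$. While $x_n\ge0$, Lemma 2 and (11) give

$$\tau_{n+1}(x_n-x_{n+1})\le x_{n-1}-x_n.$$

By induction, $x_n-x_{n+1}\le(\nu-1)\nu^{-n}y$ and $x_{n+1}\ge\nu^{-n}y$. The pair therefore passes the test.

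Choose $\nu y=A(s)/(1+s)$. Lemma 4 and Proposition 2 give

$$J(s,t)\ge\frac{A(t)-ty}{A(s)/(1+s)}\longrightarrow\lambda.\qquad\square$$

### E.4 A Relapse in Dimension Two

For $j=0,1,2,3$, let $\phi_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ and $\xi_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$. With $v_Q=\mathbb E_Q\xi$, the eigenvalues of $\Sigma_Q$ are $(1\pm\|v_Q\|)/2$. Writing $v_\lambda=v_{Q_\lambda}$, Equation (13) reads

$$Q_\lambda\propto Pe^{\langle\vartheta_\lambda,\xi\rangle},\qquad\vartheta_\lambda=-\lambda\operatorname{artanh}(\|v_\lambda\|)\frac{v_\lambda}{\|v_\lambda\|}.\tag{22}$$

Thus $\vartheta_\lambda$ minimizes $\log\mathbb E_Pe^{\langle\vartheta,\xi\rangle}+\lambda\log\cosh(\|\vartheta\|/\lambda)$. For full-support $P$, the Hessian is positive definite, so $\vartheta_\lambda$ is differentiable for $\lambda>0$.

Given $\Lambda>0$, use (22) to choose $P$ with $Q_\Lambda=(0.4,0.3,0.2,0.1)$. Then $v_\Lambda=(0.2,0.2)$ is not an eigenvector of

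$$C=\operatorname{Cov}_{Q_\Lambda}(\xi)=\operatorname{diag}(0.6,0.4)-v_\Lambda v_\Lambda^\top.$$

If $\dot\vartheta_\Lambda$ were parallel to $v_\Lambda$, then (22) would make $\dot v_\Lambda=C\dot\vartheta_\Lambda$ parallel to it as well. Both derivatives would then vanish, which contradicts (22).

Hence $\dot\vartheta_\Lambda$ has a nonzero component tangent to the circle of radius $\|v_\Lambda\|$. Choose $P_{\rm data}$ so that $v_{P_{\rm data}}$ is a small rotation of $v_\Lambda$ against that component. Then $\Lambda$ is a wall strength, and

$$g'(\Lambda)=\langle\dot\vartheta_\Lambda,\ v_\Lambda-v_{P_{\rm data}}\rangle>0.$$

The error is therefore increasing as the path reaches the wall.
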